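# Limits of Clustering Aggregation Based on Data Fragments: Pruning and Merging Without Fragment Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu *et al.* proved that an optimal consensus clustering never splits a data fragment, that is, a maximal set of points with one label sequence. Their rule is valid whatever the sizes of the fragments. This paper asks how far a rule of that kind can be improved, for exact aggregation under the comparison measure. The strongest pruning rule would discard every partition that is optimal for no choice of sizes. We prove that applying it is equivalent to Hilbert's tenth problem over the rationals, already for four input partitions. By the negative solution of that problem given in 2026 preprints, it is undecidable. The strongest merging rule would join two fragments whenever this is safe for all sizes. With $Z$ fragments and $O(Z^2)$ input partitions, we prove that applying it is hard for the universal theory of the reals, even when just one input partition separates the two fragments. In this setting the smallest data set on which a merge fails can have $2^{2^{\Omega(Z)}}$ points, and this order is the largest possible.**

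***Index Terms*—Clustering aggregation, comparison measure, data fragment, data reduction, existential theory of the reals, Hilbert's tenth problem, lower bound.**

## I. Introduction

Let $X$ be a set of $N$ data points with $H$ input partitions. Under the comparison measure [2], clustering aggregation seeks a partition of $X$ that disagrees with the inputs on as few pairs of points as possible. Wu *et al.* [1] showed that the search can be confined to partitions of the $Z$ data fragments. Their proposition merges points and prunes candidate partitions by looking only at the label sequences. The same information often permits further merging and pruning. The subject of this paper is whether all of it can be found.

### A. Related Work

The closest earlier results fall into three categories.

- Reduction rules. The fragment property is a unanimity property of median partitions [3]. Vega-Pons and Avesani [4] study search-space pruning for several measures, and Chen *et al.* [5] use fragments in an exact algorithm for bipartitions. Betzler *et al.* [6] reduce instances whose inputs are close on average. Frank and Tardos [7] shrink the weights of a linear objective to polynomial bit length, and Bentert *et al.* [8] extend this to many nonadditive objectives.
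- Hardness for a given data set. Aggregation is APX-hard for three input partitions [9], and NP-hard when each input has at most two clusters [10]. The associated decision problem lies in NP.
- Realization problems in geometry. Rational realizability of matroids is equivalent to Hilbert's tenth problem over $\mathbb Q$ [11], and integer realizations of disk graphs can need doubly exponential coordinates [12]. These theorems are the models for ours.

We know of no earlier lower bound for the two problems introduced next.

### B. Notion of Size-Free Rules

A rule is *size-free* if it sees which label sequences occur but not how many points carry each one. A size-free rule that retains all optima may discard a partition exactly when no choice of sizes makes it optimal. Likewise, it may merge two fragments only when no choice of sizes forces them apart. We show that the first condition can express any Diophantine equation over $\mathbb Q$, and that the second can express the nonnegativity of any integer quartic form on the positive orthant.

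Section II defines the problems. Section III states the main propositions and derives them from three lemmas. Section IV gives the two constructions, which are verified in the appendices. Section V discusses their scope, and Section VI concludes.

## II. Fragment Systems in Clustering Aggregation

### A. Definitions

A *fragment system* is a set $V$ of $Z$ distinct label sequences of length $H$, called fragments. The $i$th input partition groups them by their $i$th label. Assigning a positive integer *size* $n_p$ to each $p\in V$ gives a data set with $N=\sum_p n_p$ points.

The comparison measure $D(\pi)$ counts, over all inputs, the ordered pairs of points that are together in exactly one of $\pi$ and the input. By [1, Lemma 2], no minimizer of $D$ splits a fragment, so we consider only partitions of $V$. Define the *affinity* of two fragments by

$$\sigma(p,q)=|\{i:p_i=q_i\}|-H/2 .$$

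Then $D(\pi)$ equals a constant minus $4W(\pi)$, where

$$W(\pi)=\sum_{\{p,q\}\text{ together in }\pi}\sigma(p,q)\,n_pn_q . \tag{1}$$

Thus the optimal partitions maximize $W$. Since (1) is homogeneous, positive rational sizes may be used in place of integers.

For disjoint sets $S$ and $S'$, let $W(S,S')$ be the sum of $\sigma(p,q)n_pn_q$ over $p\in S$ and $q\in S'$. The *attraction* of $p$ to $S$ is $\sum_{q\in S\setminus\{p\}}\sigma(p,q)n_q$. In algebraic expressions, the name of a fragment also denotes its size.

A partition is *attainable* if it is optimal for some sizes. Merging $u$ and $v$ *fails* on a data set if every optimal partition separates them. They are *mergeable* if the merge fails for no sizes.

### B. Illustrative Example

Let $V=\{111,112,223\}$. Only the first two fragments have positive affinity. They are mergeable although their label sequences differ, and just one of the five partitions of $V$ is attainable. The rule of [1] can therefore be improved on this system. Now add the fragment $211$, and give $111$, $112$, and $211$ the sizes 1, 2, and 3. The unique optimum joins $111$ only to $211$, so the merge fails.

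## III. Main Theory and Its Proof

### A. Quoted Results

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial systems. It contains NP, and the complements of its problems form $\forall\mathbb R$. We use four facts.

1. It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a common solution with all variables in $[1/2,2]$ [13].
2. Let an integer polynomial in $r\ge2$ variables have degree at most four and coefficients at most $M\ge 6r$ in absolute value. Its minimum on $[0,6]^r$ is zero or has absolute value at least $(2^{4-r/2}M4^r)^{-r8^r}$ [14, Theorem 1].
3. A solvable system of strict polynomial inequalities in $r$ variables, of degree at most $d$ with $d\ge2$ and with $\tau$-bit integer coefficients, has a rational solution of bit length $\tau d^{O(r)}$ [15].
4. No algorithm decides whether an integer polynomial has a rational zero. This negative solution of Hilbert's tenth problem over $\mathbb Q$ appears in the preprints [16], [17]. We use it only for the last sentence of Proposition 1.

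### B. Main Propositions and Proofs

***Proposition 1 (Pruning):*** Fix an even $H\ge4$. Deciding whether a given partition of a given fragment system is attainable is equivalent, under computable many-one reductions, to Hilbert's tenth problem over $\mathbb Q$. By Fact 4, attainability is undecidable, and no computable function of $Z$ bounds the smallest data set on which an attainable partition is optimal.

***Proposition 2 (Merging):*** Deciding whether $u$ and $v$ are mergeable is $\forall\mathbb R$-hard, even if $H=O(Z^2)$ and exactly one input partition separates $u$ from $v$.

***Proposition 3 (Sizes):***

1. For every $m\ge1$ there is a system as in Proposition 2, with $Z=O(m)$, in which $u$ and $v$ are not mergeable, yet every optimal partition keeps them together whenever $N\le 2^{2^m}$.
2. The fragments of any data set can be given new sizes, totaling at most $(2H)^{2^{O(Z)}}$, so that every new optimum is an old optimum. In particular, a merge that fails on some data set fails on one of that size.

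*1) Proof for Pruning:*

*Lemma 1:* From an integer polynomial $g$ one can compute a system with $H=4$ and a partition that is attainable if and only if $g$ has a rational zero.

*Proof:* See Section IV-A and Appendix A. ■

*Proof of Proposition 1:* Appending the one-cluster partition and the partition into single fragments leaves $\sigma$ unchanged. Hence Lemma 1 extends to every even $H\ge4$.

Conversely, attainability is the rational solvability of finitely many polynomial inequalities. A rational number is nonnegative exactly when it is a sum of four rational squares, and nonzero exactly when it has an inverse. The inequalities thus become equations, which a sum of squares combines into one. Finally, a computable size bound would allow attainability to be decided by enumeration. ■

*2) Proofs for Merging and Sizes:*

*Lemma 2:* Let $f$ be an integer quartic form in $y_1,\ldots,y_r$, and let $\|f\|$ be the sum of the absolute values of its coefficients. In time polynomial in $r+\|f\|$, one can construct a system with $Z=O(r+\|f\|)$ and $H=O(Z^2)$. It has fragments $u,v,\theta_1,\ldots,\theta_r$ with the following properties.

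1. Exactly one input partition separates $u$ from $v$.
2. If $f$ is negative at a positive point, then for some sizes the optimum is unique and separates $u$ from $v$.
3. If some optimum separates $u$ from $v$, then the sizes satisfy $f(\theta_1^{1/4},\ldots,\theta_r^{1/4})<0$.

*Proof:* See Section IV-B and Appendix B. ■

The next lemma, and its use together with Fact 2, follow the standard repeated-squaring method; compare [18], [19].

*Lemma 3:* For $m\ge1$, the polynomial

$$g_m=4\sum_{i=1}^m(y_i-y_{i-1}^2)^2+y_m^2(4y_0+2y_m-1)$$

is negative at some positive point, and every such point has $y_m<2^{-2^m}$.

*Proof:* For the first claim, take $y_0=1/8$ and $y_i=y_{i-1}^2$. Now suppose $g_m<0$ at a positive point. Then $y_0<1/4$, $y_m<1/2$, and $|y_i-y_{i-1}^2|<y_m/2$ for all $i$. If $y_i\ge y_m$, then $y_{i-1}^2>y_i/2>y_m^2$. Downward induction gives $2y_i<(2y_{i-1})^2$ for all $i$, and the bound follows from $2y_0<1/2$. ■

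*Proof of Proposition 2:* Take a system as in Fact 1. Replace each range condition by $2x_j-1-s_j=0$ and $x_j+s_j'-2=0$, with all variables nonnegative. Let $F$ be the sum of the squared residuals of all equations. A nonnegative point with $F<1$ has all coordinates below 6. By Fact 2, we can compute a polynomially bounded $m$ such that, if the system has no solution, then $F\ge2^{-2^m}$ at every nonnegative point.

Consider $g_m+4F$, with the two summands in disjoint variables. If the system is solvable, this polynomial is negative at a nonnegative point, and by continuity at a positive one. Conversely, if it is negative at a positive point, then $g_m<0$ and $4F<y_m^2<2^{-2^m}$, so the system is solvable. Homogenize it and apply Lemma 2. The fragments $u$ and $v$ are mergeable exactly when the system has no solution. ■

*Proof of Proposition 3:* For part 1, homogenize $g_m$ with a variable $t$ and apply Lemma 2. If an optimum separates $u$ from $v$, Lemma 3 gives $(\theta_m/\theta_t)^{1/4}<2^{-2^m}$. As $\theta_m\ge1$, we have $N>2^{2^m}$.

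For part 2, fix an old optimum $\pi$. Require the new sizes to be positive and to satisfy $2W(\pi)>2W(\rho)$ for every $\rho$ that was not optimal. These strict inequalities have degree at most two and integer coefficients bounded by $H$, and the old sizes satisfy them. Apply Fact 3 and clear denominators. ■

## IV. Construction of the Fragment Systems

### A. A System With Four Input Partitions

*1) Constraints:* Let $g$ have degree at most $k$, where $k\ge1$. It has a rational zero exactly when the form $y_0^k\,g((y-y')/y_0)$ has a positive rational zero. Write this form as a difference of two sums of monomials, allowing repetitions, and add $y_0^k$ twice to each sum.

Introduce a variable $T$. Compute each monomial divided by $T^{k-1}$ with equations $YY'=TU$, where $U$ is new. Add the results with equations

$$Y_1+Y_2=Y_3, \tag{2}$$

using one variable for both totals. Replace each $YY'=TU$ by the two inequalities $TU\ge Y'Y$ and $YY'\ge TU$. Each has the shape

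$$Y_1Y_2\ge Y_3Y_4 . \tag{3}$$

For each such inequality, add a new variable $Y_5$ and the equation $Y_2+Y_4=Y_5$.

These constraints have a positive rational solution exactly when $g$ has a rational zero. Taking $T$ larger than all coordinates of a positive zero of the form gives $Y,Y'<T$, and so $U<Y$, in every multiplication. Hence a solvable system has a solution with

$$Y_1>Y_4\quad\text{in every constraint (3).} \tag{4}$$

*2) Gadgets:* The fragments will be the vertices of a graph whose edges have colors 1 to 4. They are of two kinds, *anchors* and *tokens*. The anchors form the gadgets in Table I.

A *terminal* $(x,i)$ is a place where one token is joined to the anchor $x$ by an edge of color $i$. At the terminal $(xy,1)$, the token is joined to both $x$ and $y$, forming a triangle of color 1. Each terminal is either a *home* or a *guest* terminal, and it carries the linear form shown.

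TABLE I
GADGETS AND THEIR TERMINALS

| Gadget | Anchors and edge colors | Clusters | Terminals and forms |
|---|---|---|---|
| Star | Center $x$, with a leaf or a terminal in each color | All anchors | Each terminal: $x$ |
| Sum | $x\overset{1}{-}y$ | $\{x,y\}$ | $(x,2)$: $x$; $(y,2)$: $y$; $(xy,1)$: $x+y$ |
| Product | $a\overset{2}{-}b\overset{1}{-}c\overset{2}{-}s\overset{3}{-}d$ | $\{a,b\}$, $\{c,s,d\}$ | Home: $(b,3)$: $b$; $(c,3)$: $c$. Guest: $(a,3)$: $a$; $(b,4)$: $b$; $(c,4)$: $c-d$; $(d,2)$: $d$ |

A *wire* leads from a home terminal of color $\alpha$ to a guest terminal of color $\beta$. It is a path of 20 edges with interior vertices $t_0,x_1,t_1,\ldots,x_9,t_9$, colored

$$\alpha,\ *,\ (1,2,3,4)\text{ four times},\ *,\ \beta .$$

Each $*$ is any color different from its two neighbors. The $t_i$ are tokens. Each $x_i$ is the center of a new star with two leaves, with a guest terminal for $t_{i-1}$ and a home terminal for $t_i$.

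**Algorithm 1** Steps of the Pruning Construction

**Input:** constraints (2) and (3).
**Output:** a fragment system and a partition $\pi$.
**Steps:**

1. For each equation (2), make two sum gadgets. Assign $Y_1,Y_2,Y_3$ to the terminals with forms $x,y,x+y$. In one gadget only the third terminal is home. In the other only the third is guest.
2. For each inequality (3), make a product gadget. Assign $Y_1,\ldots,Y_5$ to the terminals with forms $a,d,b,c-d,c$, respectively.
3. For each assigned terminal, make a star with three terminals, and connect one of them to the assigned terminal by a wire. With the other two, wire the stars of each variable into a directed cycle.
4. Let the $i$th input partition consist of the components that remain when the edges of color $i$ are deleted.
5. Let $\pi$ consist of the clusters in Table I, with each token added to the cluster of its home terminal.

### B. A System Built on a Path

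Merging raises a further difficulty. Any fragment may be given negligible size, which would disable a gadget of the preceding kind. We therefore put all constraints in series on one path, in such a way that separating $u$ from $v$ requires the whole path to lie in one cluster.

*1) Circuit:* A circuit has an input $h$ and a sequence of gates. Each gate has outputs $p,q$ and two linear forms $L,L'$ in $h$ and the earlier outputs. Positive values are *feasible* if $pq\ge LL'$ at every gate. The *mean* $(p+q)/2$ of a gate is then at least $\sqrt{LL'}$.

Write $f=\sum_{\mu\in P}\mu-\sum_{\mu\in Q}\mu$, where $P$ and $Q$ are multisets of monomials with $|P|+|Q|=\|f\|$. Use the following gates.

- For each variable $y_j$, use a gate with $L=L'=h$ and outputs $\theta_j,\bar\theta_j$.
- For $\mu=y_iy_jy_ky_l\in P$, use gates with forms $(\theta_i,\theta_j)$ and $(\theta_k,\theta_l)$, and a third gate whose forms are their means. Call the third mean $M_\mu$.
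- For $\mu\in Q$, do the same with $\bar\theta$ in place of $\theta$, and call the third mean $R_\mu$. Add a gate with forms $(R_\mu,R_\mu+2h)$ and mean $G_\mu$.

The objective is the linear form

$$\ell=4\sum_{\mu\in Q}(h+R_\mu-G_\mu)-2\sum_{\mu\in P}M_\mu , \tag{5}$$

which has integer coefficients in $h$ and the outputs.

*2) Fragments:* Step 4 below adapts McGarvey's method of prescribing pairwise majorities one pair at a time [20].

**Algorithm 2** Steps of the Merging Construction

**Input:** the circuit and $\ell$.
**Output:** a fragment system containing $u$ and $v$.
**Steps:**

1. Form a path from left to right, consisting of $h$, one segment for each gate in order, and a last fragment $\omega$. The segment of a gate with outputs $p,q$ is
$$\circ,\ a,\ x,\ \circ,\ p,\ q,\ \circ,\ x',\ d,\ \circ,\ b,\ e,\ \circ,\ e',\ b',\ \circ,\ d',\ c,$$
where each $\circ$ is a new *spacer* fragment. Give the edge $x'd$ affinity 4 and all other path edges affinity 1.
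2. In each segment, give affinity $-1$ to $\{a,x'\}$, $\{x,x'\}$, $\{d,e'\}$, $\{e,d'\}$, and $\{d,c\}$. For $w$ occurring in $L$, let $\sigma(b,w)$ be $-2$ times its coefficient. Treat $b'$ and $L'$ in the same way.
3. Add a fragment $z$, with $\sigma(z,w)$ equal to the coefficient of $w$ in $\ell$. Add $u$, with $\sigma(u,\omega)=1$. Set the remaining affinities to zero, and call this set of fragments $V_0$. All affinities are integers and are at least $-4$.
4. For each pair $\{w,w'\}\subset V_0$, take $\sigma(w,w')+4$ copies of the partition that joins only this pair. If this gives $A$ partitions, add $A-8$ copies of the one-cluster partition.
5. Give $v$ the labels of $u$, except that $v$ is alone in one of the four partitions made for $\{u,z\}$.

Here $H=2A-8$, and a pair in $V_0$ is together in $H/2+\sigma(w,w')$ inputs, as required. The nonzero affinities of $v$ are

$$\sigma(v,\omega)=1,\qquad \sigma(v,z)=-1,\qquad \sigma(v,u)=H/2-1>0 .$$

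With $K\le r+4\|f\|$ gates, there are $Z=18K+5$ distinct label sequences and $H=O(Z^2)$ inputs.

## V. Discussions

For $H\le2$ no affinity is positive. A partition is then optimal exactly when it joins no pair of negative affinity, whatever the sizes. Thus the number four in Proposition 1 can be lowered by at most one. Pruning for odd $H\ge3$ and merging for fixed $H$ remain open.

Proposition 3 also limits resizing. In its first part, a data set whose unique optimum separates $u$ from $v$ cannot keep that optimum unless some size has $2^{\Omega(Z)}$ bits. Fragment sizes therefore admit no reduction to polynomial bit length of the kind given in [7], [8]. Other encodings, such as independent weights on pairs, are not excluded.

All the results concern exact optima under the comparison measure in the worst case. They leave room for rules that find only some valid merges, and they do not address the mutual information measure of [1].

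## VI. Conclusion

This paper has examined the strongest size-free extensions of the fragment rule under the comparison measure. With four input partitions, complete pruning is equivalent to Hilbert's tenth problem over the rationals. With quadratically many input partitions, complete merging is $\forall\mathbb R$-hard, and an unsafe merge can succeed on every data set below a doubly exponential size.

## Appendix A

This appendix proves Lemma 1. The idea is that moving a token tests a linear inequality, while joining the two clusters of a product gadget tests a quadratic one.

*Step 1: Affinities.* By a path we mean a simple path that uses at most one edge of each triangle. Consecutive edges of a path have different colors. We claim that two vertices are joined by at most one path that misses some color.

Suppose there are two. After each triangle is replaced by a new vertex joined to its corners, their union contains a cycle. The gadgets are trees, so this cycle traverses a whole wire, including its 16 periodically colored edges. A path missing a color meets these edges in runs of length at most three. Each run has an end inside the periodic part, where the path stops or steps to a leaf. Thus each path has at most two runs. The two paths cover at most 12 of the 16 edges, a contradiction.

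Consequently, two vertices share their $i$th label exactly when this unique path exists and misses color $i$. Distinct vertices have distinct label sequences, and

$$\sigma=\begin{cases}1&\text{for adjacent vertices,}\\ 0&\text{for the ends of a path with two colors,}\\ -1&\text{for the ends of a path with three colors,}\\ -2&\text{otherwise.}\end{cases} \tag{6}$$

*Step 2: Terminals.* Three properties follow from (6).

(a) The attraction of a token to the anchors of a terminal's cluster is the form in Table I. The only negative term comes from the path with colors $4,2,3$ between the token at $(c,4)$ and $d$.

(b) A token at a home terminal has affinity zero with every other token at a terminal of the same cluster. For tokens with a common neighbor this is immediate. The remaining paths have colors $2,1,2$ in a sum gadget, and $3,2,3$ or $3,2,3,2$ in a product gadget.

(c) Some pair of anchors, one from each of a token's two clusters, has negative affinity. Indeed, one of these clusters is a wire star. Its two leaf edges have different colors, so one leaf reaches the other cluster through the token by a path with three colors.

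*Step 3: If $\pi$ is attainable, the constraints are solvable.* Fix sizes for which $\pi$ is optimal. By (a) and (b), moving a token to its guest cluster changes $W$ by its size times the guest form minus the home form. Hence the home form is at least the guest form, for each token and therefore for each wire.

The stars of a variable lie on a directed cycle, so their centers have a common size. Take this as the value of the variable. Every assigned home form is then at least its variable, and every assigned guest form is at most its variable. The two sum gadgets of an equation now give (2).

In a product gadget we obtain

$$a\le Y_1,\qquad d\le Y_2,\qquad b=Y_3,\qquad c-d\le Y_4,\qquad c\ge Y_5=Y_2+Y_4 .$$

It follows that $c=Y_5$, $d=Y_2$, and $c-d=Y_4$. Equality therefore holds along the two wires that leave the home terminals. Their first tokens can both be moved to their guest clusters, which are distinct, without changing $W$. Joining $\{a,b\}$ to $\{c,s,d\}$ then changes $W$ by $bc-ad-bd$, which cannot be positive. Thus $Y_3Y_4=b(c-d)\le ad\le Y_1Y_2$, which is (3).

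*Step 4: If the constraints are solvable, $\pi$ is attainable.* Take a rational solution satisfying (4). Choose the sizes so that each assigned form equals its variable, and give the corresponding star centers, including those on wires, the same value. Give the leaves size 1. In each product gadget, choose $s$ so large that $cs>bc$ and $sd>bc$. The home and guest forms of every token are now equal and positive.

First consider the anchors alone. For a star or a sum gadget, the unique optimum is one cluster. For a product gadget, define the loss of a partition as the total weight of the positive pairs it separates plus the total absolute weight of the negative pairs it joins. Optimal partitions minimize the loss, and $\pi$ loses $bc$. An optimum therefore keeps $c,s,d$ together. The other placements of $a$ and $b$ are as follows.

- If both join $\{c,s,d\}$, the loss is $ad+bd\ge bc$, by (3).
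- If only $b$ joins, the loss is $ab+bd>bc$, by (4).
- If $b$ is alone, the loss is at least $ab+bc$.

So $\pi$ is optimal on each gadget, and every optimum on a gadget keeps the clusters of Table I whole. Anchors of different gadgets have nonpositive affinity. Hence $\pi$ is optimal on the set of all anchors. Moreover, every optimum on that set keeps the clusters of Table I whole and, by (c), separates the two clusters of each token.

Now give all tokens a small rational size. There are finitely many partitions, so for a small enough size every optimum of the full system restricts to an optimum on the anchors. In such a partition a token is with at most one of its two clusters, and it has nonpositive affinity with all other anchors and all tokens. Its attraction to the anchors of its cluster is thus at most its home form, and pairs of tokens contribute at most zero. By (a) and (b), $\pi$ meets all these bounds. Therefore $\pi$ is optimal. ■

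## Appendix B

This appendix proves Lemma 2. The size bounds and property 1 were established in Section IV-B.

*Step 1: The circuit represents $f$.* Take feasible values, scale them so that $h=1$, and put $y_j=\theta_j^{1/4}$. Then $M_\mu\ge\mu(y)$. Since $\bar\theta_j\ge1/\theta_j$, also $R_\mu\ge1/\mu(y)$. Writing $R=R_\mu$, we have

$$1+R-G_\mu\le 1+R-\sqrt{R^2+2R}=\frac1{1+R+\sqrt{R^2+2R}}<\frac{\mu(y)}2 . \tag{7}$$

Hence $\ell\le-2f(y)$, and $\ell>0$ implies $f(y)<0$.

Conversely, let $f(y)<0$ with $y$ positive. Put $h=1$, $\theta_j=(\varepsilon y_j)^4$, and $\bar\theta_j=1/\theta_j$. At all later gates put $p=q=\sqrt{LL'}$. The first inequality of (7) becomes an equality, and

$$\ell=-2\varepsilon^4f(y)+O(\varepsilon^8),$$

which is positive for small $\varepsilon$. Recomputing the gates in order with slightly enlarged outputs keeps $\ell>0$ and gives $pq>LL'$ at every gate.

*Step 2: A segment represents a gate.* The *capacity* of a path edge $ww'$ is $\sigma(w,w')n_wn_{w'}$. Its *load* is the total absolute weight of the negative pairs of path fragments with one member on each side of it.

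Put $J=2bL+2b'L'$. Omitting the load due to later segments, capacity exceeds load on the six spacer-free edges of a segment exactly when

$$\begin{aligned} ax&>ax'+J, & pq&>xx'+ax'+J, & 4x'd&>J,\\ be&>de'+dc+2b'L', & e'b'&>ed'+dc+2b'L', & d'c&>dc. \end{aligned} \tag{8}$$

Suppose nonnegative sizes satisfy (8). Then all twelve sizes on the left sides are positive. The second row gives $bb'>dd'>d^2$, so $J\ge4d\sqrt{LL'}$. The first row then gives $x>x'>\sqrt{LL'}$ and $pq>LL'$.

Conversely, suppose $pq>LL'$ with $L,L'>0$. Choose $x,x'$, and $\kappa>1$ such that $x>x'>\kappa^2\sqrt{LL'}$ and $xx'<pq$. With $\lambda=\sqrt{L'/L}$, set

$$a=\sqrt\delta,\quad d=\delta,\quad d'=\kappa\delta,\quad b=\kappa^2\lambda\delta,\quad b'=\kappa^2\delta/\lambda,\quad e'=\lambda e,\quad c=1 .$$

The second row of (8) holds for large $e$, independently of $\delta$. Since $J=4\kappa^2\delta\sqrt{LL'}$, the first row holds for all small $\delta$. The segment adds at most $J$ to the load of any earlier edge, and $J$ can be made arbitrarily small.

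*Step 3: Proof of property 2.* Call a set $C$ *rigid* if $W(S,C\setminus S)>0$ for every nonempty proper subset $S$. For any partition $\rho$ of $C$,

$$W(\{C\})-W(\rho)=\tfrac12\sum_{S\in\rho}W(S,C\setminus S),$$

so a rigid set has the one-cluster partition as its unique optimum. A rigid set stays rigid when a fragment with positive attraction to it is added with sufficiently small size.

Take the values from Step 1, with $\ell>0$ and all gate inequalities strict. Apply Step 2 to the segments from left to right, choosing each $\delta$ small enough to preserve the earlier strict inequalities. Then make the spacers large, which changes no load. Capacity now exceeds load on every edge of the path without $\omega$. This set is rigid, because every cut contains a path edge, and every negative pair separated by the cut is counted in the load of some cut edge.

The attraction of $z$ to this set is $\ell>0$. Add $z$, $\omega$, and $u$ in turn with small sizes, so that $V_0$ is rigid and $\omega+(H/2-1)u<z$. The attraction of $v$ to $V_0$ is then negative. For a small enough size of $v$, the unique optimum is $\{V_0,\{v\}\}$. Unique optimality is an open condition, so the sizes can be taken rational.

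*Step 4: Proof of property 3.* Suppose an optimum separates $u$ from $v$, and let $C$ be the cluster of $u$. The only nonzero affinities of $u$ are with $\omega$ and $v$. Hence $\omega\in C$, since otherwise moving $u$ to the cluster of $v$ would increase $W$. The attraction of $v$ to its own cluster is therefore nonpositive.

Let $S\subseteq C$ contain $u$ and $\omega$ but not $z$. The attraction of $v$ to $S$ is positive, and making $S\cup\{v\}$ a separate cluster cannot increase $W$. Thus

$$W(S,C\setminus S)>0 . \tag{9}$$

In particular $z\in C$, since otherwise $S=C$ would violate (9).

For the rest of the proof, replace the size of each fragment outside $C$ by zero. For a path edge, apply (9) to the set consisting of $u$ and the members of $C$ to the right of that edge. This gives

$$\text{capacity}-\text{load}+z\,\ell_{\mathrm{right}}>0, \tag{10}$$

where $\ell_{\mathrm{right}}$ is the sum of the terms of $\ell$ that lie to the right of the edge.

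We show by induction from right to left that capacity exceeds load on every edge. By (10), it suffices to prove $\ell_{\mathrm{right}}\le0$ for the current edge. The fragment $h$ is never on the right, so each positive term comes from an output of a gate with mean $R_\mu$. In that case the whole segment of $G_\mu$ lies further to the right. It satisfies (8) by induction, so Step 2 gives

$$G_\mu\ge\sqrt{R_\mu(R_\mu+2h)}\ge R_\mu .$$

The term $-4G_\mu$ thus outweighs or equals the positive terms of $4R_\mu$, and the induction is complete.

All capacities are now positive, so the whole path lies in $C$ and none of its sizes was replaced by zero. By Step 2, these sizes are feasible for the circuit. Finally, (9) with $S=C\setminus\{z\}$ gives $\ell>0$. Step 1 and the homogeneity of $f$ yield $f(\theta_1^{1/4},\ldots,\theta_r^{1/4})<0$. ■
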